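\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cPo}{\mathcal P^{\mathrm o}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\hat c_{\mathrm M}}
\newcommand{\vM}{\hat v_{\mathrm M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Decision-Making with Aggregated Data:\\ Optimal Moment Formulations and a Cascade of Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

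\begin{abstract}
Bennouna and Van Parys showed that the least conservative data-driven formulation with disappointment probability $e^{-a_T}$ is robust, entropic or variance penalized, according to the speed $a_T$. Moment ambiguity sets, which go back to Scarf, do not appear in this classification. We ask whether they are ever optimal. We show that they are when each of the $T$ records is the total of $n\to\infty$ independent scenarios. The three regimes then split into an infinite cascade, with transitions at $a_T\asymp nT,\ T,\ T/n,\ T/n^2,\dots$ Between two transitions, the optimal formulation guards against all distributions sharing a certain number of moments. In particular, Scarf's mean--variance formulation, with estimated moments and vanishing tolerances, is optimal among all procedures when $T/n\ll a_T\ll T$. We find the exact ambiguity set at every transition, and the sharp regularizer that replaces variance penalization once the certified moments determine the cost. For continuous scenarios and nonpolynomial losses, consistency is possible if and only if $T/a_T$ outgrows every power of $n$.
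\end{abstract}

\section{Data-Driven Decision Making from Totals}

Let $\cX$ be a compact metric space of decisions, $\Sigma\subset\mathbb R^d$ a compact set of scenarios, and $\ell:\cX\times\Sigma\to\mathbb R$ a continuous loss. We wish to solve
\[
c^\star(P)=\min_{x\in\cX}c(x,P),\qquad c(x,P)=\E_P\,\ell(x,\xi),
\]
where $P$ is an unknown member of the set $\cP$ of distributions on $\Sigma$. The scenarios that drive the loss are often finer than those that get recorded.

\begin{example}[Newsvendor with monthly records]\label{ex:news}
A vendor stocks $x$ units each day and pays $b(\xi-x)^++h(x-\xi)^+$, where $\xi$ is the daily demand and $b,h>0$. The books contain only the total demand of each past month.
\end{example}

Accordingly, our data are the $T$ \emph{records}
\[
S_t=\xi_{t,1}+\dots+\xi_{t,n},\qquad t=1,\dots,T,
\]
where the $\xi_{t,i}$ are independent with law $P$, and $n=n_T\to\infty$ at an arbitrary rate. We write $P^\infty$ for the law of the data. We treat two kinds of scenario sets together:
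\begin{itemize}
\item $\Sigma$ is a finite subset of $\mathbb Z^d$ whose differences generate $\mathbb Z^d$, and $\nu$ is counting measure;
\item $\Sigma$ is a convex body, and $\nu$ is Lebesgue measure.
\end{itemize}
Any finite set of at least two vectors is of the first kind after a translation, in coordinates given by a basis of the group its differences generate. Let $\cPo$ be the set of distributions whose $\nu$-density on $\Sigma$ lies between two positive constants. We identify measures with their densities when these exist.

The question is which formulation makes the best use of such records. We pose it in the framework of Bennouna and Van Parys \cite{BVP}.

\subsection{Prediction and Prescription Problems}

\begin{definition}[Prescriptors and predictors]
A \emph{prescriptor} $(\hat x,\hat v)$ assigns to the records, for each $T$, a decision $\hat x\in\cX$ and a budget $\hat v\in\mathbb R$ for its cost. A \emph{predictor} $\hat c$ assigns a budget $\hat c(x)$ to every decision, and is judged through the prescriptors $(x,\hat c(x))$. Both may be arbitrary measurable, and even randomized, functions of the records. We suppress their dependence on $T$.
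\end{definition}

\paragraph{Out-of-Sample Guarantee.}
Fix a speed $a_T\to\infty$. A prescriptor is \emph{feasible} if
\begin{equation}\label{eq:oos}
\limsup_{T\to\infty}\frac1{a_T}\log\sup_{P\in\cP}P^\infty\big(c(\hat x,P)>\hat v\big)\le-1 .
\end{equation}
In \cite{BVP} the guarantee is pointwise in $P$ and predictors must be regular. We impose uniformity and no regularity.

\paragraph{Accuracy.}
We write $(\hat x,\hat v)\preceq(\hat x',\hat v')$ if
\begin{equation}\label{eq:order}
P^\infty\big(\hat v-c^\star(P)\le(1+\varepsilon)(\hat v'-c^\star(P))\big)\to1\qquad\forall P\in\cPo,\ \forall\varepsilon>0 .
\end{equation}
This is the ratio order of \cite{BVP}. It is stated in probability because the empirical distribution of the scenarios is no longer observed.

\paragraph{Optimal Prescription.}
A feasible prescriptor is \emph{strongly optimal} if it precedes every feasible prescriptor in this order.

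\subsection{Summary of Results}

Let $m_P$ and $C_P$ denote the mean and covariance of $P$, and let $M_j(P)=\int\xi^{\otimes j}dP$. For a symmetric tensor $A$ of order $j$ and a matrix $C\succ0$, define the dual pair of norms
\[
\|A\|_C=|(C^{-1/2})^{\otimes j}A|,\qquad \|A\|_C^*=|(C^{1/2})^{\otimes j}A|,
\]
where $|\cdot|$ is the Euclidean norm. We use the second expression for singular $C$ too. The effective sample size for the $j$th moment turns out to be $T/n^{j-2}$, so we set
\[
\tau_{j,T}=a_T\,n^{j-2}/T .
\]

\begin{definition}[Phases]
Let $k\ge1$ and $\tau\in(0,\infty]$. The problem is in \emph{phase $(k,\tau)$} if $\tau_{k,T}\to\tau$ and $\tau_{j,T}\to0$ for $1\le j<k$.
\end{definition}

To this phase and to $P\in\cPo$ we attach the ambiguity set
\begin{equation}\label{eq:U}
\cU_{k,\tau}(P)=\{R\in\cP:\ M_j(R)=M_j(P)\ \text{for }j<k,\quad D_k(P,R)\le\tau\},
\end{equation}
where
\begin{align*}
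D_1(P,R)&=\Lambda_R^*(m_P),\qquad \Lambda_R^*(m)=\sup_\theta\,\langle\theta,m\rangle-\Lambda_R(\theta),\qquad\Lambda_R(\theta)=\log\E_Re^{\langle\theta,\xi\rangle},\\
D_2(P,R)&=\tfrac12\big(\tr(C_R^{-1}C_P)-d-\log\det(C_R^{-1}C_P)\big)\qquad(\infty\text{ if $C_R$ is singular}),\\
D_k(P,R)&=\frac1{2\,k!}\|M_k(R)-M_k(P)\|_{C_P}^2\qquad(k\ge3).
\end{align*}
Write $\bar c(x,P)=\sup_{R\in\cU_{k,\tau}(P)}c(x,R)$ and $\bar c^\star(P)=\min_x\bar c(x,P)$.

We construct from estimated moments a feasible distributionally robust prescriptor whose budget converges to $\bar c^\star(P)$. No feasible prescriptor does better at any $P\in\cPo$ (Theorem \ref{thm:cascade}). Table \ref{tab} lists the phases. Neither the model nor the competing procedures are assumed to have any moment structure.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|}
\hline
Speed&Phase&Optimal ambiguity set\\\hline\hline
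$a_T\gg nT$&$(1,\infty)$&all distributions\\
$a_T\sim\tau nT$&$(1,\tau)$&Cram\'er ball $D_1\le\tau$\\
$T\ll a_T\ll nT$&$(2,\infty)$&given mean\\\hline
$a_T\sim\tau T$&$(2,\tau)$&given mean, covariance with $D_2\le\tau$\\\hline
$T/n\ll a_T\ll T$&$(3,\infty)$&given mean and covariance (Scarf)\\
$a_T\sim\tau T/n^{k-2}$&$(k,\tau)$&given moments below order $k$, the $k$th in an ellipsoid\\
$T/n^{k-1}\ll a_T\ll T/n^{k-2}$&$(k+1,\infty)$&given moments up to order $k$\\\hline
\end{tabular}
\caption{The cascade. The blocks are the superexponential, exponential and subexponential regimes. The last two rows occur for every $k\ge3$.}\label{tab}
\end{table}

We have $\bar c^\star(P)>c^\star(P)$ unless some optimal decision has a loss that is a polynomial of degree $q<k$. In that case the order \eqref{eq:order} is sensitive to the rate of convergence. For $a_T\ll T$ we show that the optimal excess is $\sqrt{2\tau_{q,T}}$ times an explicit norm of the leading coefficient of the loss (Theorem \ref{thm:poly}). For $q=1$ this is variance penalization. The two results together give strong optimality (Theorem \ref{thm:main}) and a criterion for consistency (Corollary \ref{cor:cons}).

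\paragraph{Limitations.}
The results are asymptotic. In two cases where consistency is possible we do not determine the optimal rate: affine losses in the phases with $k=2$, and nonpolynomial losses on a convex body when $T/a_T$ outgrows every power of $n$.

\section{Related Work}

\subsection{Optimal Decision-Making}
The search for a least conservative formulation began with \cite{VEK}. It was extended to all speeds $a_T\to\infty$ in \cite{BVP}, for individually observed scenarios from a finite set. Later work covers dependent and parametric data \cite{SVK}, a fixed noise channel \cite{VP}, regret criteria \cite{SKS}, heavy tails \cite{VZ}, and estimators obeying a moderate deviation principle \cite{GS}. In these works the observation model is fixed, and the optimal formulation comes from one rate function at one scale. Cram\'er balls appear in \cite{SVK} for parametric families summarized by the sample mean. In our problem $P$ is unrestricted, no finite list of moments is sufficient in general, and each moment has its own scale. We know of no earlier theorem showing that a mean--covariance or higher moment formulation is optimal among all procedures in a nonparametric model.

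\subsection{Moment Formulations and Inference from Sums}
\paragraph{Moment Formulations.}
Scarf \cite{Scarf} solved the newsvendor problem with given mean and variance; see also \cite{GM} and the survey \cite{KSW}. Delage and Ye \cite{DY} give confidence regions for estimated moments. These yield feasibility, but not optimality. Finitely many moments can be a poor basis for a decision \cite{CRZ}. Our lower bounds identify when nothing more can be certified.

\paragraph{Inference from Sums.}
Duval and Hoffmann \cite{DH} and Duval \cite{Duval} study the loss of information when a compound Poisson process is sampled at long intervals. The latter proves impossibility and indistinguishability results based on matching moments. Bobkov, Chistyakov and G\"otze \cite{BCG} find the leading term, of order $n^{2-k}$, of the relative entropy between a normalized sum and a Gaussian with the same first $k-1$ moments. For Gaussian mixtures at low signal-to-noise ratio, a hierarchy of moments was found in \cite{BNR}. The constant $1/(2\,k!)$ appears for that model in \cite{KB}, and \cite{BBE} proves rate optimality of moment methods in general weak-signal models. The idea of a moment hierarchy is therefore not ours. Lemma \ref{lem:lr} is its counterpart for two non-Gaussian convolution powers. We match it with confidence sets that have the exact constant, uniformly over $\cP$, at all the speeds of Table \ref{tab}.

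The change of measure in Lemma \ref{lem:cm} is classical \cite{Bahadur}, and trimming is a standard route to sub-Gaussian estimates \cite{LM}.

\section{Optimal Data-Driven Prediction}\label{sec:pred}

In each regime we define a random set $\hat\cU_T^\gamma\subset\cP$, increasing in a tolerance $\gamma>0$. We prove, for every fixed $\gamma$, that
\begin{equation}\label{eq:cover}
\limsup_{T\to\infty}\frac1{a_T}\log\sup_{P\in\cP}P^\infty(P\notin\hat\cU_T^\gamma)\le-1 .
\end{equation}
By a diagonal argument, \eqref{eq:cover} persists if $\gamma=\gamma_T\to0$ slowly enough. Fix such a sequence; it does not depend on $P$, $\cX$ or $\ell$. Let $\hat\cU_T=\hat\cU_T^{\gamma_T}$, replaced by $\cP$ if empty. The \emph{moment predictor} and \emph{moment prescriptor} are
\[
\cM(x)=\sup_{R\in\hat\cU_T}c(x,R),\qquad\hat x_{\mathrm M}\in\arg\min_x\cM(x),\qquad\vM=\min_x\cM(x),
\]
with a measurable choice of minimizer. They can disappoint only if $P\notin\hat\cU_T$, so \eqref{eq:cover} makes both feasible.

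Write $r=a_T/T$, $\bar S=T^{-1}\sum_tS_t$ and $\hat m=\bar S/n$. Let $Z_t=(S_t-nm_P)/\sqrt n$, with average $\bar Z$ and generic copy $Z$. By Hoeffding's inequality, there is $c_0>0$, depending only on $\Sigma$, such that
\begin{equation}\label{eq:hoef}
P^\infty(|Z|>y)\le2d\,e^{-c_0y^2},\qquad P^\infty(\sqrt T|\bar Z|>y)\le2d\,e^{-c_0y^2}.
\end{equation}
Given a level $B$, a record is \emph{retained} if $|S_t-\bar S|\le B\sqrt n$. Let $\hat\kappa_j$ be $1/n$ times the $j$th cumulant tensor of the empirical distribution of the retained records (zero if there are none), and put $\hat C=\hat\kappa_2$. Cumulants add under convolution, so $\hat\kappa_j$ estimates the cumulant $\kappa_j$ of $P$.

\subsection{The Exponential Regime ($a_T\sim\tau T$)}

Take $B=\log n$. With the compact set $\mathcal W=\{W\succ0:\tr W-d-\log\det W\le2\tau\}$, define
\begin{equation}\label{eq:Uexp}
\hat\cU_T^\gamma=\{R:\ |m_R-\hat m|\le\gamma,\ \ \dist(\hat C,\,C_R^{1/2}\mathcal WC_R^{1/2})\le\gamma\}.
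\end{equation}

\begin{proposition}[Feasibility]
If $r\to\tau\in(0,\infty)$, the set \eqref{eq:Uexp} satisfies \eqref{eq:cover}.
\end{proposition}

\begin{proof}
By passing to subsequences, it suffices to treat a sequence $P=P_T$ with $C_P\to C$. Let $G\sim N(0,C)$, and let $J$ be the Cram\'er transform of $(G,GG^\top)$. For $C=I$,
\[
J(y,W+yy^\top)=\tfrac12(|y|^2+\tr W-d-\log\det W)
\]
if $W\succ0$, and $J=\infty$ otherwise. For general $C$, the level set $F=\{J\le\tau\}$ is the image of the one for $I$ under the linear map induced by $C^{1/2}$. Hence $F$ is compact, and $y_2-y_1y_1^\top\in C^{1/2}\mathcal WC^{1/2}$ for all $(y_1,y_2)\in F$.

By \eqref{eq:hoef}, there is a constant $b_0$ such that $|\bar Z|\le b_0$ outside an event of probability $O(e^{-a_T})$. We work on $\{|\bar Z|\le b_0\}$, where $|\hat m-m_P|\le b_0/\sqrt n$. Let $w_t$ indicate that record $t$ is retained, and set $Y=T^{-1}\sum_tw_t(Z_t,Z_tZ_t^\top)$.

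Consider $f(z)=\langle v,z\rangle+z^\top Az$ with $\E e^{f(G)}<\infty$, that is, with $2C^{1/2}AC^{1/2}\prec I$. Let $\tilde f$ equal $f$ on $|z|\le B-b_0$, zero on $|z|>B+b_0$, and $f^+$ in between. Then $w_tf(Z_t)\le\tilde f(Z_t)$. By continuity there are $C'\succ C$ and $\beta\in(0,1)$ with $f(z)\le\frac\beta2\|z\|_{C'}^2+O(1)$. The variances of $C'^{-1/2}Z$ in unit directions are eventually below a constant smaller than one. Bernstein's inequality on a fine finite net of directions therefore gives
\[
P^\infty(\|Z\|_{C'}>y)=O(e^{-y^2/2})\qquad\text{for }y=O(\log n).
\]
Thus $e^{\tilde f(Z)}$ is bounded in $L^p$ for $1<p<1/\beta$, and the central limit theorem yields $\E e^{\tilde f(Z)}\to\E e^{f(G)}$.

This supplies the Chernoff bound for every admissible $(v,A)$, and these include a neighborhood of zero. The usual covering proof of Cram\'er's upper bound \cite[Section 2.2]{DZ} then gives, for each $\varepsilon>0$,
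\[
\limsup T^{-1}\log P^\infty\big(\dist(Y,F)\ge\varepsilon,\ |\bar Z|\le b_0\big)\le-\tau .
\]
Moreover, at least $\varepsilon T$ of the $|Z_t|$ exceed $B-b_0$ with probability at most $2^TP^\infty(|Z|>B-b_0)^{\varepsilon T}=o(e^{-a_T})$. Outside these events the retained fraction $w$ is at least $1-\varepsilon$. Hence $\hat C=Y_2/w-Y_1Y_1^\top/w^2$ lies within $O(\varepsilon)+o(1)$ of $C_P^{1/2}\mathcal WC_P^{1/2}$. Take $\varepsilon$ small.
\end{proof}

\subsection{The Superexponential Regime ($a_T\gg T$)}

Here only the grand total is needed. Define
\begin{equation}\label{eq:Usup}
\hat\cU_T^\gamma=\{R:\ \dist(\hat m,\{\Lambda_R^*\le\tau_{1,T}\})\le\gamma\}.
\end{equation}

\begin{proposition}[Feasibility]
The set \eqref{eq:Usup} satisfies \eqref{eq:cover}.
\end{proposition}

\begin{proof}
The set $F=\{\Lambda_P^*\le\tau_{1,T}\}$ is a nonempty compact convex subset of the convex hull of $\Sigma$. Fix a net of the unit sphere with mesh $\gamma/(2\operatorname{diam}\Sigma)$. If $\dist(\hat m,F)>\gamma$, some $v$ in the net satisfies $\langle v,\hat m\rangle\ge\max_{y\in F}\langle v,y\rangle+\gamma/2$. This closed half-space misses $F$. Since $\hat m$ averages $nT$ scenarios, Chernoff's bound gives it probability at most $e^{-nT\tau_{1,T}}=e^{-a_T}$.
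\end{proof}

\subsection{The Subexponential Regime ($a_T\ll T$)}

Take $B=\log(1/r)$ and fix an integer $K\ge2$. Let $\hat M_1,\dots,\hat M_K$ be obtained from $\hat\kappa_1,\dots,\hat\kappa_K$ by the moment--cumulant relations. Define the convex set
\begin{equation}\label{eq:Usub}
\hat\cU_T^\gamma=\{R:\ \|M_j(R)-\hat M_j\|_{\hat C+\gamma I}^2\le2\,j!\,\tau_{j,T},\quad j=1,\dots,K\}.
\end{equation}
In phase $(k,\tau)$ we take any $K\ge k$. If $\tau=\infty$, then $K=k-1$ is also allowed.

\begin{proposition}[Feasibility]\label{prop:sub}
If $r\to0$, the set \eqref{eq:Usub} satisfies \eqref{eq:cover}. Moreover, for every $P$,
\begin{equation}\label{eq:typical}
\hat C=C_P+o_P(1),\qquad\hat M_j=M_j(P)+o_P(\sqrt{\tau_{j,T}})\quad(j\le K).
\end{equation}
\end{proposition}

\begin{proof}
Estimates are uniform over $P\in\cP$, with $\gamma$ and $K$ fixed. Call an event \emph{safe} if it fails with probability $O(e^{-a_T})$.

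\emph{Step 1: removing the data-dependent trimming.} By \eqref{eq:hoef}, $|\bar Z|\le1$ is safe. The number of $t$ with $|Z_t|>B-1$ is binomial with mean $o(a_T)$, so it is safely at most $2a_T$. On these events all records with $|Z_t|\le B-1$ are retained, and all retained records have $|Z_t|\le B+1$.

Let $\mu_j=\E Z^{\otimes j}$, and let $\hat\mu_j$ be the average of $Z_t^{\otimes j}$ over the retained records. Since $\E|Z|^j\mathbf1_{|Z|>B}=o(r)$ and $rB^K=o(\sqrt r)$, we safely have
\[
\hat\mu_j-\mu_j=Y_j+o(\sqrt r),\qquad Y_j=\frac1T\sum_t\big(Z_t^{\otimes j}\mathbf1_{|Z_t|\le B}-\E Z^{\otimes j}\mathbf1_{|Z|\le B}\big).
\]
By Bernstein's inequality, an average of $T$ independent copies of a centered variable of size $O(B^K)$ and variance $V$ is safely at most
\begin{equation}\label{eq:bern}
\sqrt{2rV}+O(rB^K).
\end{equation}
In particular $Y_j=O(\sqrt r)$ is safe.

\emph{Step 2: linearizing the cumulants.} The $j$th cumulant is a polynomial $\Phi_j$ in the first $j$ moments. Cumulants of order at least two are translation invariant, so for all $j\ge1$,
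\[
\Phi_j(\hat\mu)-\Phi_j(\mu)=n^{1-j/2}(\hat\kappa_j-\kappa_j).
\]
Each moment of $Z$ is within $O(n^{-1/2})$ of the corresponding moment of $G\sim N(0,C_P)$. Hence, safely,
\begin{equation}\label{eq:lin}
n^{1-j/2}(\hat\kappa_j-\kappa_j)=\Phi_j'[Y]+o(\sqrt r),
\end{equation}
where $\Phi_j'$ is the derivative at the moments of $G$.

Define Hermite tensors by $\sum_j\langle\mathrm{He}_j(z),v^{\otimes j}\rangle/j!=e^{\langle v,z\rangle-v^\top C_Pv/2}$. Differentiating the logarithm of the moment generating series shows that $\Phi_j'[Y]$ is the centered average of $(\mathrm{He}_j(Z_t)-\mathrm{He}_j(0))\mathbf1_{|Z_t|\le B}$. For a symmetric tensor $A$ we have $\Var\langle A,\mathrm{He}_j(G)\rangle=j!\,(\|A\|^*_{C_P})^2$. For bounded $A$, replacing $G$ by $Z$ and truncating changes this variance by $o(1)$. By \eqref{eq:bern}, safely,
\begin{equation}\label{eq:dir}
\langle A,\hat\kappa_j-\kappa_j\rangle\le\sqrt{2\,j!\,\tau_{j,T}}\,\big(\|A\|_{C_P}^*+o(1)\big).
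\end{equation}

\emph{Step 3: returning to moments.} The moment $M_j$ equals $\kappa_j$ plus a sum of products of lower cumulants of total order $j$. Expand the error of such a product. A term containing $l$ cumulant errors of total order $i$ is safely $O(r^{l/2}n^{i/2-l})$. Here $l\ge2$ or $i<j$, so the term is $o(\sqrt{\tau_{j,T}})$. Thus \eqref{eq:dir} also holds for $\hat M_j-M_j(P)$.

Put $C'=C_P+\gamma I/2$. There is $\beta<1$, independent of $P$, with $C_P\preceq\beta^2C'$. Apply \eqref{eq:dir} on a net of the unit sphere of $\|\cdot\|^*_{C'}$ with mesh $(1-\beta)/2$ and bounded cardinality. This shows that $\|\hat M_j-M_j(P)\|_{C'}^2\le2\,j!\,\tau_{j,T}$ is safe. Also $\hat C=C_P+O(\sqrt r)$ is safe, and it implies $\hat C+\gamma I\succeq C'$ for large $T$. Since $\|\cdot\|_C$ decreases in $C$, the event $P\in\hat\cU_T^\gamma$ is safe.

Finally, $Y_j=O_P(T^{-1/2})=o_P(\sqrt r)$. Together with \eqref{eq:lin} and Step 3, this gives \eqref{eq:typical}.
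\end{proof}

\subsection{What the Records Cannot Rule Out}

Fix $P\in\cPo$. For a sequence $R_T\in\cPo$, let $L_T=\log(P^{*n}/R_T^{*n})(S_1)$. All these convolution powers have the same support.

\begin{definition}[Plausible alternatives]
The sequence $(R_T)$ is \emph{plausible} at $P$ if, under $P^\infty$,
\[
\limsup\,T\,\E L_T/a_T<1\qquad\text{and}\qquad T\Var L_T=o(a_T^2).
\]
\end{definition}

\begin{lemma}\label{lem:cm}
If $(\hat x,\hat v)$ is feasible and $(R_T)$ is plausible at $P$, then $P^\infty(c(\hat x,R_T)\le\hat v)\to1$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, there is $\vartheta<1$ such that the log-likelihood ratio of the $T$ records is at most $\vartheta a_T$ with $P^\infty$-probability tending to one. Therefore
\[
P^\infty(c(\hat x,R_T)>\hat v)\le e^{\vartheta a_T}R_T^\infty(c(\hat x,R_T)>\hat v)+o(1)\to0 .\qedhere
\]
\end{proof}

A \emph{perturbation of order $k\ge1$} is a signed measure $u$ with bounded density on $\Sigma$ and $M_j(u)=0$ for $0\le j<k$. The next lemma shows that, to leading order, the full likelihood of a record detects $u$ only through $M_k(u)$. It is proved in Appendix \ref{app}.

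\begin{lemma}[Information in one record]\label{lem:lr}
Let $u$ have order $k$ and let $R_T=P+\eta_Tu$. Assume that either $0<\eta_T\to0$, or $\eta_T=1$ and $P+u\in\cPo$. If $\delta_T=\eta_Tn^{1-k/2}$ is bounded, then $\E L_T^2=O(\delta_T^2)$. Moreover:
\begin{enumerate}
\item[(a)] if $\delta_T\to0$, then $\E L_T=\delta_T^2\big(\|M_k(u)\|_{C_P}^2/(2\,k!)+o(1)\big)$;
\item[(b)] if $k=2$ and $\eta_T=1$, then $\E L_T\to D_2(P,P+u)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:dense}
In phase $(k,\tau)$, let $\cU^{\mathrm o}=\{R\in\cU_{k,\tau}(P)\cap\cPo:D_k(P,R)<\tau\}$. Each constant sequence in $\cU^{\mathrm o}$ is plausible at $P$, and $\cU^{\mathrm o}$ is weakly dense in $\cU_{k,\tau}(P)$.
\end{proposition}

\begin{proof}
\emph{Plausibility.} Since $Tn^{2-k}=a_T/\tau_{k,T}$, it suffices to show that
\[
\E L_T=n^{2-k}(D_k(P,R)+o(1)),\qquad\Var L_T=O(n^{2-k}).
\]
For $k\ge2$ this is Lemma \ref{lem:lr} with $u=R-P$. Let $k=1$. The mean $m_P$ is interior to the convex hull of $\Sigma$, so some tilt $R_\theta=e^{\langle\theta,\xi\rangle-\Lambda_R(\theta)}R\in\cPo$ has mean $m_P$. Then
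\[
L_T=\log(P^{*n}/R_\theta^{*n})(S_1)+\big(\langle\theta,S_1\rangle-n\Lambda_R(\theta)\big).
\]
The first term is bounded in $L^2$, because $R_\theta-P$ has order $2$. The second has mean $n\Lambda_R^*(m_P)$ and variance $O(n)$.

\emph{Density.} Let $R\in\cU_{k,\tau}(P)$ and $R^\lambda=(1-\lambda)R+\lambda P$ with $0<\lambda<1$. We claim that $D_k(P,R^\lambda)<\tau$. For $k\ge3$ the divergence is multiplied by $(1-\lambda)^2$. For $k=2$ it equals $\frac12\sum_i(e_i^{-1}-1+\log e_i)$, where the eigenvalues $e_i$ of $C_P^{-1}C_{R^\lambda}$ are positive and move linearly towards $1$ as $\lambda$ grows. For $k=1$ it is convex in $R$, vanishes at $P$, and is at most $\log(1/\lambda)$. This proves the claim, and it remains to approximate $R^\lambda$.

Choose $Q_i\in\cPo$ converging weakly to $R$. Let $f_i$ represent the functional $f\mapsto\int f\,d(R-Q_i)$ on the polynomial functions of degree at most $k$, for the inner product of $L^2(P)$. This space has finite dimension, so $f_i\to0$ uniformly on $\Sigma$. For large $i$,
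\[
R_i=(1-\lambda)(Q_i+f_iP)+\lambda P
\]
lies in $\cPo$, dominates $\lambda P/2$, and has the same first $k$ moments as $R^\lambda$. Also $R_i\to R^\lambda$ weakly. This settles $k\ge2$.

For $k=1$, note that $\langle\theta,m_P\rangle-\Lambda_P(\theta)\to-\infty$ as $|\theta|\to\infty$. The bound $R_i\ge\lambda P/2$ thus confines the suprema defining $\Lambda_{R_i}^*(m_P)$ to a fixed compact set. On that set $\Lambda_{R_i}$ converges uniformly, so $D_1(P,R_i)\to D_1(P,R^\lambda)<\tau$.
\end{proof}

\begin{theorem}[Optimal prediction]\label{thm:pred}
In phase $(k,\tau)$, let $P\in\cPo$ and $x\in\cX$. Then $\cM(x)\to\bar c(x,P)$ in probability, and every feasible predictor satisfies $\hat c(x)\ge\bar c(x,P)-o_P(1)$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{lem:cm} and Proposition \ref{prop:dense}, and it applies to $\cM$.

For the upper bound, note that $P\in\hat\cU_T^{\gamma_T}$ with probability tending to one, and that $\hat m\to m_P$ in probability. In the exponential regime $\hat C\to C_P$, by \eqref{eq:hoef} and the law of large numbers. In the subexponential regime we have \eqref{eq:typical}. Every subsequence has a further one along which these statements hold almost surely. As $\cP$ is weakly compact, it suffices to show that each limit $R$ of points $R_T\in\hat\cU_T^{\gamma_T}$ then lies in $\cU_{k,\tau}(P)$.

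For \eqref{eq:Usub}, pass to the limit in the constraints. For \eqref{eq:Uexp}, we get $m_R=m_P$ and $C_P\in C_R^{1/2}\mathcal WC_R^{1/2}$. Hence $C_R$ is invertible and $D_2(P,R)\le\tau$. For \eqref{eq:Usup}, lower semicontinuity of $(R,m)\mapsto\Lambda_R^*(m)$ gives $\Lambda_R^*(m_P)\le\lim\tau_{1,T}$. This is the claim if $k=1$. In phase $(2,\infty)$ the limit is zero, which forces $m_R=m_P$.
\end{proof}

\section{Optimal Data-Driven Prescription}

A prescriptor must only protect the one decision it selects. We show that this freedom does not lower the budget.

\subsection{The Cascade}

The \emph{degree} of a decision $x$ is the least degree of a polynomial that agrees with $\ell(x,\cdot)$ on $\Sigma$. It is $0$ for a constant loss and $\infty$ if there is no such polynomial. Let $q(P)$ be the least degree of a minimizer of $c(\cdot,P)$.

\begin{theorem}[Optimal budgets and decisions]\label{thm:cascade}
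In phase $(k,\tau)$, the following hold for all $P\in\cPo$.
\begin{enumerate}
\item[(i)] The moment prescriptor is feasible, and $\vM\to\bar c^\star(P)$ in probability.
\item[(ii)] Every feasible prescriptor satisfies $\hat v\ge\bar c(\hat x,P)-o_P(1)$. In particular, if $\hat v\to\bar c^\star(P)$ in probability, then $\hat x$ approaches $\arg\min_x\bar c(x,P)$ in probability.
\item[(iii)] We have $\bar c^\star(P)=c^\star(P)$ if and only if $q(P)<k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $c(\cdot,R)$, $R\in\cP$, are equicontinuous on the compact space $\cX$. By Proposition \ref{prop:dense}, for each $\varepsilon>0$ there are finitely many $R^i\in\cU^{\mathrm o}$ with $\max_ic(x,R^i)\ge\bar c(x,P)-\varepsilon$ for all $x$. Applying Lemma \ref{lem:cm} to each of them proves (ii). Part (i) follows from (ii) and from Theorem \ref{thm:pred} at a minimizer of $\bar c(\cdot,P)$.

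For (iii), a decision of degree less than $k$ has constant cost on $\cU_{k,\tau}(P)$, which gives one direction. Conversely, suppose $\bar c(x,P)=c^\star(P)$. Then $x$ minimizes $c(\cdot,P)$. Let $g$ be the residual of $\ell(x,\cdot)$ after projection in $L^2(P)$ on the polynomials of degree less than $k$. For small $\eta>0$, the distribution $(1+\eta g)P$ lies in $\cU_{k,\tau}(P)$ and raises the cost of $x$ by $\eta\,\E_Pg^2$. Hence $g=0$.
\end{proof}

Part (ii) uses only constant alternatives. It therefore holds even for competitors that satisfy \eqref{eq:oos} only pointwise in $P$.

\begin{example}[Scarf's rule is optimal]
In Example \ref{ex:news}, let $\Sigma=\cX$ be an interval, and let $P\in\cPo$ have mean $m$ and variance $\sigma^2$. Suppose that $m-\sigma\sqrt{h/b}$ and $m+\sigma\sqrt{b/h}$, the atoms of Scarf's worst case at his order quantity, are interior to $\Sigma$. Near that quantity, the worst-case cost for given mean and variance is \cite{Scarf,GM}
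\[
\frac{h-b}2(x-m)+\frac{b+h}2\sqrt{\sigma^2+(x-m)^2}.
\]
By convexity, its minimizer is the unique minimizer over $\cX$. If $T/n\ll a_T\ll T$, every strongly optimal prescriptor must therefore satisfy, in probability,
\[
\hat x\to m+\frac\sigma2\Big(\sqrt{b/h}-\sqrt{h/b}\Big),\qquad\hat v\to\sigma\sqrt{bh}.
\]
Theorem \ref{thm:main} below shows that \eqref{eq:Usub} with $K=2$ gives such a prescriptor. When $T=O(n)$, this covers every subexponential speed.
\end{example}

\subsection{Regularization Beyond the Last Transition}

For a decision $x$ of degree at most $q$, where $q\ge1$, define
\begin{equation}\label{eq:rho}
\rho_q(x,P)=\sqrt{q!}\,\min\big\{\|A\|_{C_P}^*:\ \ell(x,\xi)-\langle A,\xi^{\otimes q}\rangle\text{ has degree less than $q$ on }\Sigma\big\},
\end{equation}
where $A$ ranges over symmetric tensors. On a convex body, $A$ is simply the leading coefficient. For $q=1$, $\rho_1(x,P)$ is the standard deviation of the loss.

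\begin{theorem}[Optimal regularization]\label{thm:poly}
Let $a_T\ll T$ and $P\in\cPo$. Suppose that $q=q(P)$ satisfies $1\le q\le K$ and $\tau_{q,T}\to0$. Let $\rho^\star$ be the minimum of $\rho_q(x,P)$ over the minimizers of $c(\cdot,P)$ of degree $q$. Then $\rho^\star>0$ and
\[
\vM=c^\star(P)+\sqrt{\frac{2a_Tn^{q-2}}T}\,\big(\rho^\star+o_P(1)\big).
\]
Every feasible prescriptor satisfies $\hat v\ge c^\star(P)+\sqrt{2a_Tn^{q-2}/T}\,(\rho^\star-o_P(1))$.
\end{theorem}

\begin{proof}
The minimizers of degree at most $q$ form a compact set. On it $\rho_q$ is continuous, being a seminorm of the loss in a space of finite dimension. It is positive there because $q$ is minimal. Thus $\rho^\star$ is attained and positive.

\emph{Upper bound.} Take $x$ attaining $\rho^\star$, and write $\ell(x,\xi)=\sum_{j\le q}\langle A_j,\xi^{\otimes j}\rangle$ with $A_q$ optimal in \eqref{eq:rho}. We have $\tau_{j,T}=o(\tau_{q,T})$ for $j<q$. By \eqref{eq:Usub} and \eqref{eq:typical}, uniformly over $R\in\hat\cU_T$,
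\[
c(x,R)-c^\star(P)=\sum_{j=1}^q\langle A_j,M_j(R)-M_j(P)\rangle\le\sqrt{2\tau_{q,T}}\,(\rho^\star+o_P(1)).
\]

\emph{Lower bound.} We claim that each minimizer $x_0$ of $c(\cdot,P)$ admits a perturbation $u$ of order $q$ with
\begin{equation}\label{eq:u}
\|M_q(u)\|_{C_P}^2\le q!,\qquad\int\ell(x_0,\cdot)\,du\ge\rho^\star .
\end{equation}
Suppose first that $x_0$ has degree greater than $q$. Let $g\ne0$ be the residual of its loss after projection in $L^2(P)$ on the polynomials of degree at most $q$. A large multiple of $gP$ satisfies \eqref{eq:u}, with $M_q(u)=0$.

Suppose next that $x_0$ has degree $q$. Let $\mathcal N$ be the space of symmetric tensors $A$ for which $\langle A,\xi^{\otimes q}\rangle$ has degree less than $q$ on $\Sigma$. By the same projection argument, a tensor is orthogonal to $M_q(u)$ for all $u$ of order $q$ exactly when it lies in $\mathcal N$. So these $M_q(u)$ fill $\mathcal N^\perp$. The minimizer $A$ in \eqref{eq:rho} satisfies $C_P^{\otimes q}A\in\mathcal N^\perp$. We may therefore choose $u$ with $M_q(u)=\sqrt{q!}\,C_P^{\otimes q}A/\|A\|^*_{C_P}$, and then $\int\ell(x_0,\cdot)\,du=\rho_q(x_0,P)$. This proves the claim.

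Fix $\vartheta\in(0,1)$ and put $R_T=P+\vartheta\sqrt{2\tau_{q,T}}\,u$. In Lemma \ref{lem:lr} we have $\delta_T^2=2\vartheta^2r\to0$. Thus $T\,\E L_T\le(\vartheta^2+o(1))a_T$ and $T\Var L_T=O(a_T)$, so $(R_T)$ is plausible. On a neighborhood of $x_0$ that does not depend on $T$, we have $\int\ell(x,\cdot)\,du>\vartheta\rho^\star$, and hence
\[
c(x,R_T)\ge c^\star(P)+\vartheta^2\sqrt{2\tau_{q,T}}\,\rho^\star .
\]
Finitely many such neighborhoods cover the set of minimizers. Outside their union, $c(\cdot,P)-c^\star(P)$ is bounded below by a positive constant, so the same inequality eventually holds with the plausible sequence $R_T=P$. Apply Lemma \ref{lem:cm} to these finitely many sequences and let $\vartheta\uparrow1$.
\end{proof}

\subsection{Strong Optimality and Consistency}

\begin{theorem}[Strong Optimality]\label{thm:main}
Consider any phase $(k,\tau)$. If $k=2$, assume that no decision has degree one. Then the moment prescriptor is strongly optimal. So is the moment predictor at each decision.
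\end{theorem}

\begin{proof}
Fix $P\in\cPo$ and a feasible $(\hat x,\hat v)$. We verify \eqref{eq:order} in three cases. If $q(P)\ge k$, then $\bar c^\star(P)>c^\star(P)$ and Theorem \ref{thm:cascade} suffices. If $1\le q(P)<k$, then $k\ge3$ by assumption, and Theorem \ref{thm:poly} applies. If $q(P)=0$, then $\vM\le c^\star(P)$ always, while feasibility gives $\hat v\ge c^\star(P)$ with probability tending to one. For predictors, take $\cX=\{x\}$.
\end{proof}

Call a prescriptor \emph{consistent} if $\hat v\to c^\star(P)$ in probability for all $P\in\cPo$. With individual observations, every subexponential speed allows consistency \cite{BVP}. Totals require much more.

\begin{corollary}[Consistency]\label{cor:cons}
Let $\Sigma$ be a convex body, and suppose that no loss $\ell(x,\cdot)$ is a polynomial. A feasible consistent prescriptor exists if and only if $\log(T/a_T)/\log n\to\infty$.
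\end{corollary}

\begin{proof}
If the condition fails, then for some $j$ we have $\tau_{j,T}\ge1$ along a subsequence. A further subsequence lies in some phase. Our proofs apply along subsequences, so Theorem \ref{thm:cascade}(ii) and (iii) exclude consistency.

If the condition holds, then $\tau_{j,T}\to0$ for all $j$. Given $\varepsilon>0$, choose finitely many polynomials that approximate every loss within $\varepsilon$. Let $K\ge2$ bound their degrees, and use \eqref{eq:Usub} with $\gamma=1$. By the proof of Proposition \ref{prop:sub}, this set contains $P$, and $\hat C$ is bounded, with probability $1-O(e^{-a_T})$ uniformly in $P$. On that event, all members of the set have their first $K$ moments within $o(1)$ of those of $P$. The budget is then at most $c^\star(P)+3\varepsilon$ for large $T$. Let $\varepsilon\to0$ slowly with $T$.
\end{proof}

\begin{example}[Integer demand]
In Example \ref{ex:news}, let $\Sigma=\{0,\dots,N\}$ and $\cX=\{1,\dots,N-1\}$, with $N\ge2$. The $N$th difference of the loss is $\pm(b+h)\binom{N-2}{x-1}$, so every decision has degree $N$. By Theorems \ref{thm:cascade} and \ref{thm:poly}, consistency is possible exactly when $a_T\ll T/n^{N-2}$. If $x$ is the unique optimal order and $\sigma^2$ is the variance of demand, the optimal excess is then asymptotic to
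\[
(b+h)\binom{N-2}{x-1}\,\sigma^N\sqrt{\frac{2a_Tn^{N-2}}{N!\,T}} .
\]
\end{example}

\section{Discussion and Generalizations}

A common objection to moment ambiguity sets is that they discard information. For aggregated records, the discarded information cannot be certified at the required confidence. Our results also say how many moments to use: the $j$th moment constraint matters once $T$ is of order $a_Tn^{j-2}$.

The formulations of \cite{BVP} correspond to degree one. If $\Sigma=\{0,e_1,\dots,e_d\}$, totals are counts and aggregation loses nothing. Then $D_1$ is the Kullback--Leibler divergence, phase $(1,\tau)$ gives the entropic formulation for $nT$ samples, and Theorem \ref{thm:poly} gives variance penalization.

We used independence within a record in an essential way, since it makes cumulants additive. We also used bounded scenarios, through \eqref{eq:hoef}. We expect a similar cascade when the number of scenarios in a record is random, as in \cite{DH,Duval}, but we have not proved this.

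\appendix
\section{Proof of Lemma \ref{lem:lr}}\label{app}

Let $\phi_C$ be the $N(0,C)$ density, and put $H_k^C=(-\nabla)^k\phi_C/\phi_C$. For $\omega\ge1$, let $\cP_\omega$ be the set of distributions with density in $[1/\omega,\omega]$ on $\Sigma$. Their covariances are uniformly positive definite. The main step is a bound on the score of a convolution power that holds on its entire support.

\begin{lemma}\label{lem:score}
Let $u$ have order $k$. For $Q\in\cP_\omega$ and $s$ with $Q^{*n}(s)>0$, put
\[
z=\frac{s-nm_Q}{\sqrt n},\qquad\psi_Q(s)=n^{k/2}\,\frac{(u*Q^{*(n-1)})(s)}{Q^{*n}(s)}.
\]
Uniformly in $Q$ and $s$, as $n\to\infty$,
\[
n^{d/2}Q^{*n}(s)=\phi_{C_Q}(z)+o(1),\qquad\psi_Q(s)=O\big((1+|z|)^k\big).
\]
Moreover, $\psi_Q(s)=\langle M_k(u),H_k^{C_Q}(z)\rangle/k!+o(1)$, uniformly in $Q$ and in bounded $z$.
\end{lemma}

\begin{proof}
Let $\Omega=[-\pi,\pi]^d$ in the lattice case and $\Omega=\mathbb R^d$ otherwise. Write $\chi_Q(t)=\int e^{i\langle t,\xi\rangle}dQ$. There is $c_1>0$ such that, for $t\in\Omega$,
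\[
1-|\chi_Q(t)|^2\ge\omega^{-2}\iint_{\Sigma^2}\big(1-\cos\langle t,\xi-\xi'\rangle\big)\,d\nu\,d\nu\ge2c_1\min(|t|^2,1).
\]
Indeed, the integral has a nondegenerate minimum at $0$ and no other zero in $\Omega$. In the continuous case it also has a positive limit at infinity. Hence $|\chi_Q(t)|\le e^{-c_1\min(|t|^2,1)}$. By Plancherel's theorem, $\int_\Omega|\chi_Q|^2=O(1)$.

For $n\ge3$, Fourier inversion gives
\begin{equation}\label{eq:inv}
(u*Q^{*(n-1)})(s)=(2\pi)^{-d}\int_\Omega e^{-i\langle t,s\rangle}\chi_u(t)\chi_Q(t)^{n-1}dt .
\end{equation}
The region $|t|>1$ contributes $O(e^{-c_1n})$. On the rest, substitute $t=v/\sqrt n$. The function $n^{k/2}\chi_u(v/\sqrt n)$ is $O(|v|^k)$ and converges to $i^k\langle M_k(u),v^{\otimes k}\rangle/k!$. For fixed $v$, the other two factors have product $e^{-i\langle v,z\rangle-v^\top C_Qv/2}+o(1)$, uniformly in $Q$ and $s$. Dominated convergence gives, uniformly,
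\[
n^{(d+k)/2}(u*Q^{*(n-1)})(s)=\langle M_k(u),(-\nabla)^k\phi_{C_Q}(z)\rangle/k!+o(1).
\]
The same computation with $Q$ in place of $u$ and $k=0$ gives the first assertion. Dividing gives the last.

It remains to prove the global bound. Since $|u|=O(Q)$ pointwise, $\psi_Q=O(n^{k/2})$. This suffices when $|z|\ge\varepsilon\sqrt n$, for any fixed $\varepsilon>0$.

Let $|z|<\varepsilon\sqrt n$. The tilts $Q_\theta=e^{\langle\theta,\xi\rangle-\Lambda_Q(\theta)}Q$ with $|\theta|\le1$ lie in a fixed $\cP_{\omega'}$. So $\Lambda_Q$ is uniformly strongly convex on the unit ball. For small $\varepsilon$, there is therefore $\theta$ in this ball with $m_{Q_\theta}=s/n$ and $|\theta|=O(|z|/\sqrt n)$. Put $u_\theta=e^{\langle\theta,\xi\rangle-\Lambda_Q(\theta)}u$. Replacing $(u,Q)$ by $(u_\theta,Q_\theta)$ multiplies the numerator and the denominator of $\psi_Q(s)$ by the same factor.

By the first assertion for $\cP_{\omega'}$, at $z=0$, the new denominator is at least a constant times $n^{-d/2}$. Since $u$ has order $k$, Taylor's formula gives $\chi_{u_\theta}(t)=O((|\theta|+|t|)^k)$. Also $\chi_{u_\theta}=O(1)$. By \eqref{eq:inv}, the new numerator is at most a constant times
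\[
\int_{|t|\le1}(|\theta|+|t|)^ke^{-c_1(n-1)|t|^2}dt+e^{-c_1n}=O\big(n^{-(d+k)/2}(1+|z|)^k\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lr}]
For large $T$, the distributions $Q_y=P+y\eta_Tu$, $y\in[0,1]$, lie in a fixed $\cP_\omega$. Differentiating $\log Q_y^{*n}$ in $y$ gives
\[
L_T=-\delta_T\int_0^1\psi_{Q_y}(S_1)\,dy .
\]
The variable $(S_1-nm_{Q_y})/\sqrt n$ equals $Z=Z_1$ if $k\ge2$, and equals $Z+O(\delta_T)$ if $k=1$. Lemma \ref{lem:score} yields
\begin{equation}\label{eq:dom}
|L_T|=O\big(\delta_T(1+|Z|)^k\big).
\end{equation}
With \eqref{eq:hoef}, this gives $\E L_T^2=O(\delta_T^2)$.

(a) Here $k\ge3$ or $\eta_T\to0$, so $C_{Q_y}\to C_P$ uniformly in $y$. Hence $L_T/\delta_T=-g(Z)+o(1)$ uniformly for bounded $Z$, where $g=\langle M_k(u),H_k^{C_P}\rangle/k!$. Since $\E e^{-L_T}=1$,
\[
\E L_T=\E(e^{-L_T}-1+L_T),\qquad0\le e^{-L_T}-1+L_T\le\tfrac12L_T^2(1+e^{-L_T}).
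\]
By \eqref{eq:dom}, the event $|Z|>y$ contributes to $\E L_T/\delta_T^2$ at most a constant times the sum of the expectations of $(1+|Z|)^{2k}\mathbf1_{|Z|>y}$ under $P^\infty$ and $R_T^\infty$. Under both laws $Z$ is uniformly sub-Gaussian with bounded mean. This contribution therefore vanishes as $y\to\infty$, uniformly in $T$. The central limit theorem and the orthogonality relations of the Hermite polynomials now give, with $G\sim N(0,C_P)$,
\[
\frac{\E L_T}{\delta_T^2}\to\frac12\E g(G)^2=\frac{\|M_k(u)\|_{C_P}^2}{2\,k!}.
\]

(b) By Lemma \ref{lem:score}, $L_T=\log(\phi_{C_P}/\phi_{C_{P+u}})(Z)+o(1)$ uniformly for bounded $Z$. By \eqref{eq:dom}, $L_T$ is uniformly integrable. So $\E L_T$ converges to the relative entropy of $N(0,C_P)$ with respect to $N(0,C_{P+u})$, which is $D_2(P,P+u)$.
\end{proof}

\end{document}
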